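\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Pow}{\mathrm{Power}}
\newcommand{\rs}{r_{\mathrm{stat}}}
\newcommand{\rc}{r_{\mathrm{comp}}}
\newcommand{\rmarg}{r_{\mathrm{marg}}}
\newcommand{\rd}{r_{\mathrm{det}}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Statistical and Computational Limits of Adapting BH to\\ Two- and Multi-Way Classified Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypotheses classified by rows and columns can be tested by a Benjamini--Hochberg (BH) procedure that combines a row weight with a column weight. Nandi and Sarkar (2018) asked how the two should best be combined. This article determines how much power can be drawn from such a classification by any means. We consider arrays of any fixed order and any polynomial shape, in which rare normal signals of size $\sqrt{2r\log n}$ are scattered inside an unknown sub-array. We find the exact value of $r$ above which nearly all signals can be discovered under control of the false discovery rate (FDR). Our main result is a second, often larger, boundary. Above it, a weighted BH procedure that counts small patterns of $p$-values discovers nearly all signals in polynomial time, without knowing the parameters and with finite-sample FDR control. Below it, for all but countably many values of the sparsity exponent, every statistic of degree at most $n^{\delta}$ fails, for some $\delta>0$. For balanced arrays the boundary is obtained in closed form, with no exceptional values. In the balanced two-way case, multiplying row and column weights is the best way to combine them, and we identify exactly when every such combination is beaten in polynomial time.
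\end{abstract}

\section{Introduction}

Many large collections of hypotheses form an array, such as microbes by environments, or genetic variants by genes by tissues. Signals tend to concentrate in some of the groups defined by each criterion, and a testing procedure should profit from this. For one criterion, Hu et al.\ (2010) weighted the procedure of Benjamini and Hochberg (1995) according to the proportion of signals in each group. Optimal weights were studied by Roquain and van de Wiel (2009) and Durand (2019), and general ways of learning weights by Li and Barber (2019) and Ignatiadis and Huber (2021). For two criteria, Nandi and Sarkar (2018) averaged the reciprocals of a row weight and a column weight, and left the optimal combination as an open problem. Nandi and Sarkar (2021) extended this average to more criteria.

Behind that problem lies a broader one. How weak can the signals be and still be discovered with the help of the classification, and can the necessary weights be computed? We answer this for the model that Nandi and Sarkar (2018) used to evaluate their procedures, with independent noise and rare signals.

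To describe the answer in the simplest case, take an $n\times n$ array. Each row and each column is active with probability $n^{-a}$. A cell whose row and column are both active is a signal with probability $n^{-c}$, and signals have mean $\sqrt{2r\log n}$. When $a>1/2$ and $c<a(1-a)$, the values of $r$ needed to discover nearly all signals are as follows. Here $\rd$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004).

\begin{center}
\begin{tabular}{lcc}
\hline
Procedure & Boundary for $r$ & $a=0.8,\ c=0.04$\\
\hline
BH & $2a+c$ & 1.64\\
Oracle two-way procedure of Nandi and Sarkar & $a+c$ & 0.84\\
Best combination of data-driven row and column weights & $\rd(a+c)$ & 0.36\\
Best low-degree procedure (attained in polynomial time) & $ac/(1-a)$ & 0.16\\
Best procedure & $c$ & 0.04\\
\hline
\end{tabular}
\end{center}

\noindent In this region a two-way array holds information that no row or column reveals. Part of it can be extracted efficiently, and the rest is out of reach of low-degree methods.

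Boundaries for unstructured sparse testing are known; see Arias-Castro and Chen (2017) and Abraham et al.\ (2024). Locating a submatrix or a community has been studied by Butucea et al.\ (2015), Cai et al.\ (2017) and Hajek et al.\ (2017), among others, and our Theorem~\ref{th:stat} uses the standard tools of that literature.

The work closest to our main result concerns a dense subgraph planted in a random graph or hypergraph. Bhaskara et al.\ (2010) reached the so-called log-density threshold by counting small subgraphs, and Dhawan et al.\ (2025) proved a matching low-degree bound for detection. Schramm and Wein (2022) and Sohn and Wein (2025) developed low-degree bounds for estimation. Fu and Sohn (2026) carried these to the log-density threshold by a conditioning argument. The sharp results in that regime concern binary observations and a single class of vertices. Thresholding the $p$-values produces such data, but it discards information and therefore yields no lower bound for our problem. Our lower bound treats all thresholds at once and allows the criteria to differ in size and sparsity. It is proved by a relabeling identity in place of conditioning. A combinatorial lemma then shows that every obstruction to the lower bound can be turned into an algorithm.

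Section 2 gives the model and a general way to learn weights with finite-sample FDR control. Section 3 finds the statistical boundary. Section 4 contains the main results, Theorems~\ref{th:upper} and~\ref{th:lower}. Section 5 evaluates the boundaries for balanced arrays and treats row and column weights. Section 6 concludes, and two technical proofs are in the Appendix.

\section{Preliminaries and Basic Methodologies}

There are $K\ge2$ criteria, with disjoint sets of groups $G_1,\dots,G_K$. A \emph{cell} $i$ is a set consisting of one group from each criterion. Each of the $N=\prod_k|G_k|$ cells carries one hypothesis and a $p$-value $P_i$. A \emph{box} is a product of subsets of $G_1,\dots,G_K$.

False null hypotheses are called signals, and $N_1$ is their number. If a procedure makes $R_N$ rejections, of which $T_N$ are signals, then
\[
\FDR=\E\left[\frac{R_N-T_N}{R_N\vee1}\right],\qquad \Pow=\E\left[\frac{T_N}{N_1\vee1}\right].
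\]
Fix $\alpha\in(0,1)$. We call a procedure \emph{valid} if $\FDR\le\alpha$ whenever the $p$-values are independent and the null ones are uniform. This must hold for every size of the array, every set of signals and all alternative distributions. The next assumption is used only to study power.

\begin{assump}\label{model}
Fix positive constants $s_k$, $a_k$, $c$ and $r$ with $\sigma=\sum_ks_k-c>0$, and let $n\to\infty$. Criterion $k$ has $|G_k|=\lceil n^{s_k+a_k}\rceil$ groups. Independently, let $\xi_v\sim\mathrm{Ber}(n^{-a_k})$ for $v\in G_k$, and let $\zeta_i\sim\mathrm{Ber}(\rho)$ and $Z_i\sim N(0,1)$ for each cell, where $\rho=n^{-c}$. Writing $\xi_S=\prod_{v\in S}\xi_v$ for a set $S$ of groups,
\[
\theta_i=\zeta_i\xi_i,\qquad X_i=\mu\theta_i+Z_i,\qquad P_i=\bar\Phi(X_i),\qquad \mu=\sqrt{2r\log n},
\]
where $\bar\Phi$ is the standard normal upper tail. Cell $i$ is a signal when $\theta_i=1$.
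\end{assump}

A group is \emph{active} if its label $\xi_v$ equals one. Criterion $k$ has about $n^{s_k}$ active groups, and $N_1/n^\sigma\to1$ in probability. Put $\pi_1=\E\theta_i$ and $\ell(x)=\exp(\mu x-\mu^2/2)$. A signal has $P_i=n^{-r+o_P(1)}$ and $\ell(X_i)=n^{r+o_P(1)}$.

For a set $S$ of groups, $s(S)$ and $a(S)$ denote the sums of the corresponding $s_k$ and $a_k$ over its members. For a set $J$ of criteria, let
\[
r_J=c+\sum_{k\notin J}a_k .
\]
The box made of the active groups of the criteria in $J$ and all groups of the other criteria contains every signal. It has about $n^{\sigma+r_J}$ cells.

The weighted BH procedure at level $\alpha$, with weights $w_i\in(0,\infty]$, is the step-up procedure applied to the $w_iP_i$ with critical constants $j\alpha/N$. We use the following known fact (Genovese et al., 2006; Nandi and Sarkar, 2018, Result 1).

\begin{result}\label{wbh}
If the weights are non-random and $\sum_iw_i^{-1}\le N$, the weighted BH procedure is valid.
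\end{result}

Our weights are learned by a simple form of the cross-weighting of Ignatiadis and Huber (2021).

\begin{defn}\label{box}
Split the cells into two halves by independent fair coins. Let each half in turn be the test half, the other being the training half. From the training $p$-values, form a non-empty list $\mathcal B$ of non-empty boxes. Give each test cell the weight defined by
\[
w_i^{-1}=\frac{N}{|\mathcal B|}\sum_{B\in\mathcal B}\frac{\one\{i\in B\}}{|B|},
\]
give the training cells infinite weight, and apply weighted BH at level $\alpha/2$. The \emph{box-weighted BH procedure} rejects the union of the two rejection sets.
\end{defn}

\begin{lemma}\label{lem:box}
Every box-weighted BH procedure is valid. Under Assumption~\ref{model}, suppose that $r>r_J$ and $|\mathcal B|=n^{o(1)}$. Suppose also that, with probability tending to one, $\mathcal B$ contains a box $B$ with $O(n^{\sigma+r_J})$ cells that misses only $o(n^\sigma)$ test signals. Then $\Pow\to1$.
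\end{lemma}

\pf Given the split and the training $p$-values, Result~\ref{wbh} bounds the FDR of each run by $\alpha/2$. The false discovery proportion of a union is at most the sum of the two proportions, so the procedure is valid.

Fix $q\in(r_J,r)$. All but $o_P(n^\sigma)$ test signals lie in $B$ and have $P_i\le n^{-q}$. With probability tending to one there are at least $n^\sigma/3$ of these, and each has $w_iP_i\le|\mathcal B||B|n^{-q}/N=o(n^\sigma/N)$. The step-up procedure therefore rejects them all. \epf

Rejecting everything with probability $\alpha$ gives power about $\alpha$ without looking at the data. We therefore express impossibility by the inequality $\Pow\le\FDR+o(1)$, with both sides computed under Assumption~\ref{model}.

\section{Scan-Weighted BH Procedure: Adapting BH Without Computational Constraints}

Consider every integer $t\in[1,\log N]$ and every vector of side lengths $(m_1,\dots,m_K)$ in which $m_k$ is $|G_k|$ or a smaller power of two. For each such choice, list one box with these side lengths that contains the most training cells with $X_i>t$. We call the resulting box-weighted procedure \emph{scan-weighted BH}. Let
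\[
J^*=\{k:s_k<\sigma\},\qquad \rs=r_{J^*}.
\]
The set $J^*$ consists of the criteria whose active groups each contain polynomially many signals.

\begin{theorem}\label{th:stat}
(a) Scan-weighted BH is valid, and its power tends to one if $r>\rs$.

(b) If $r<\rs$ and no $s_k$ equals $\sigma$, every procedure has $\Pow\le\FDR+o(1)$.
\end{theorem}

\pf (a) Take $m_k\in[2n^{s_k},4n^{s_k}]$ for $k\in J^*$ and $m_k=|G_k|$ otherwise. Take $t=\lceil\sqrt{2q\log n}\rceil$ with $\rs<q<r$. There are $\exp\{o(n^\sigma)\}$ boxes of this shape, each with $O(n^{\sigma+\rs})$ cells. With probability tending to one, $N_1\le2n^\sigma$ and one of these boxes contains all signals. Condition on such a $\theta$, and fix $\eta>0$.

The number of nulls above $t$ in a given box is binomial with mean $o(n^\sigma)$. For large $n$ it exceeds $\eta n^\sigma$ with probability at most $\exp(-\eta n^\sigma)$. By Hoeffding's inequality, the numbers of training and test signals outside the box differ by more than $\eta n^\sigma$ with probability at most $2\exp(-\eta^2n^\sigma/4)$. By a union bound, with probability tending to one neither event occurs for any box.

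Only $o_P(n^\sigma)$ signals fall below $t$. Comparing the maximizing box with a box containing all signals, we see that it misses at most $\eta n^\sigma+o_P(n^\sigma)$ training signals. Hence it misses at most $2\eta n^\sigma+o_P(n^\sigma)$ test signals. Since $\eta$ is arbitrary, Lemma~\ref{lem:box} applies.

(b) Fix $q\in(r,\rs)$. Let $A_i$ be the event that $\ell(X_i)\le n^q$ and that no other signal shares with $i$ a group of a criterion outside $J^*$. Given $\theta_i=1$, the expected number of other signals in its $k$th group is $O(n^{\sigma-s_k})$. Hence $\Pr(A_i\mid\theta_i=1)\to1$.

The event $A_i$ is determined by $X_i$ and $\theta_{-i}=(\theta_j)_{j\ne i}$. Fix a value of $\theta_{-i}$ compatible with it. In any configuration $(\xi,\zeta)$ that produces this value and $\theta_i=1$, switch off $\zeta_i$ and the groups of $i$ whose criteria are outside $J^*$. This map is injective, keeps $\theta_{-i}$, and makes $\theta_i=0$. The odds of $\theta_i=1$ given $\theta_{-i}$ are therefore at most $2^{K+1}n^{-\rs}$. Conditioning further on $X$ multiplies the odds by $\ell(X_i)$, so
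\[
\Pr(\theta_i=1,A_i\mid X)\le2^{K+1}n^{q-\rs}\to0 .
\]

Let $T'$ count the rejected signals for which $A_i$ holds. We have shown that $\E[T'/(R_N\vee1)]\to0$ and $T_N-T'=o_P(n^\sigma)$. On the event $T_N>\eta N_1$ it follows that $T_N/R_N=o_P(1)$. Thus $\Pr(T_N>\eta N_1)\le\FDR+o(1)$, and $\Pow\le\eta+\FDR+o(1)$ for every $\eta>0$. \epf

\section{Pattern-Weighted BH Procedure: Adapting BH in Polynomial Time}

The scan examines more than polynomially many boxes. We now replace it by counts of small patterns.

\subsection{Patterns and Certificates}

For $x\ge0$, put
\[
b(x)=c+x^2,\qquad g(x)=r-c+2x\sqrt r,\qquad\text{so that}\quad b(x)+g(x)=(\sqrt r+x)^2 .
\]
A cell whose groups are all active is a signal above $\mu+x\sqrt{2\log n}$ with probability about $n^{-b(x)}$. Noise exceeds this threshold with probability about $n^{-b(x)-g(x)}$.

Let $J$ be a set of criteria whose active groups have already been found. Groups and vertices belonging to these criteria are called \emph{known}, and the others \emph{hidden}.

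\begin{defn}\label{pattern}
A \emph{$J$-pattern} $H$ has finitely many vertices, each belonging to a criterion. They are covered by a non-empty set $\cE$ of distinct edges, each containing one vertex of every criterion. Each edge has a mark $x_e\ge0$. The vertices are divided into \emph{roots} $R$ and \emph{free} vertices $W$. Every edge must begin a chain of edges in which consecutive edges share a hidden vertex and the last edge contains a hidden root.

A \emph{piece} of $H$ is a triple $(U,F,I)$ with $I\subseteq U\subseteq W$ and $F\subseteq\cE$, such that the vertices of $I$ are hidden, the free vertices of every edge of $F$ lie in $U$, and $F$ contains the set $\cE_I$ of all edges that meet $I$. Its value is
\[
\val(U,F,I)=s(U)-\sum_{e\in F}b(x_e)-a(I)+\sum_{e\in\cE_I}g(x_e).
\]
The pattern is a \emph{$J$-certificate} if every piece other than $(\emptyset,\emptyset,\emptyset)$ has positive value.
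\end{defn}

The pieces with $I=\emptyset$ ensure that active roots extend to many copies of $H$ made of signals, as in the safe extensions of Spencer (1990). The other pieces ensure that copies passing through inactive groups do not drown them. The lower bound will involve only the quantity
\[
\psi(H)=\min_I\val(W,\cE,I),
\]
where $I$ ranges over the sets of hidden free vertices. The next lemma is what makes the two bounds meet.

\begin{lemma}\label{lem:dich}
If some $J$-pattern has $\psi(H)>0$, then a $J$-certificate exists.
\end{lemma}

\pf Among $J$-patterns with $\psi(H)>0$, choose one with $|W|+|\cE|$ smallest. Suppose it has a non-empty piece with $\val(U,F,I)\le0$. Then $F\ne\cE$, since otherwise $U=W$ and $\psi(H)\le0$.

Form $H'$ with edges $\cE\setminus F$ and free vertices $W\setminus U$, all other vertices of these edges being roots. Follow a chain of $H$ from an edge of $H'$. If it ever enters $F$, it does so through a hidden vertex of $R\cup U$, which is a root of $H'$. Hence $H'$ is a $J$-pattern.

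Let $I'\subseteq W\setminus U$ be a set of hidden vertices. Every edge meeting $I$ lies in $F$, and no edge meeting $I'$ does. Therefore
\[
0<\val_H(W,\cE,I\cup I')=\val_H(U,F,I)+\val_{H'}(W\setminus U,\cE\setminus F,I').
\]
This gives $\psi(H')>0$, contradicting minimality. So $H$ is a certificate. \epf

For $r>c$, build a set $J(r)$ of criteria as follows. Start from the empty set. Add $k$ whenever, for some subset $J'$ of the current set, there is a $J'$-certificate with a hidden root in criterion $k$. Stop when nothing can be added. By construction, no $J(r)$-certificate exists. Define
\begin{equation}\label{rcomp}
\rc=\inf\{r>c:\ r>r_{J(r)}\}.
\end{equation}

Values of pieces are non-decreasing in $r$ and non-increasing in $c$. Hence every $r>\rc$ satisfies $r>r_{J(r)}$, and $\rc$ is non-decreasing in $c$. Let $\rc^-$ be its left limit in $c$, with the $s_k$ and $a_k$ held fixed. By monotonicity, $\rc^-=\rc$ for all but countably many $c$.

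\subsection{Data-Adaptive Pattern-Weighted BH Procedure}

Given a $J$-pattern and thresholds $t_e$, let
\[
Y_e(i)=\one\{i\text{ is a training cell}\}\,\big(\one\{X_i>t_e\}-\bar\Phi(t_e)\big).
\]
A \emph{placement} is an injective map from vertices to groups that respects the criteria. For a placement $\phi_0$ of the roots, define the count
\begin{equation}\label{count}
\Gamma(\phi_0)=\sum_{\phi}Y_\phi,\qquad Y_\phi=\prod_{w\in W\text{ known}}\xi_{\phi(w)}\ \prod_{e\in\cE}Y_e(\phi(e)),
\end{equation}
where $\phi$ ranges over the placements of all vertices that extend $\phi_0$.

\begin{lemma}\label{lem:mom}
Let $r>c$, let $H$ be a $J$-certificate, and let $\gamma>0$ be the smallest value of its non-empty pieces. Take $t_e=\lceil\mu+x_e\sqrt{2\log n}\rceil$. There is a non-random $M=n^{\val(W,\cE,\emptyset)+o(1)}$, with $M\le N^{|\cE|}$, such that for every fixed integer $p\ge1$ and every $\phi_0$,
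\[
\E\big(\Gamma(\phi_0)/M-\xi_{\phi_0(R)}\big)^{2p}\le n^{-p\gamma+o(1)}.
\]
The same holds if all cells are used for training.
\end{lemma}

The proof is in the Appendix.

The procedure tries all small patterns, so it needs no parameters of the model. Fix an integer $L$. A \emph{step} consists of:
\begin{itemize}
\item a subset $J'$ of the criteria estimated so far;
\item an unmarked $J'$-pattern with at most $L$ edges, and a hidden root $v_0$ of it, say in criterion $k$;
\item integer thresholds $t_e\in[1,\log N]$, and a cut-off in $[1,N^L]$ that is a power of two.
\end{itemize}
The step computes (\ref{count}), using the current estimates in place of the known labels. It estimates the active set of criterion $k$ by the set of groups $\phi_0(v_0)$ for which $\Gamma(\phi_0)$ reaches the cut-off.

Every sequence of at most $K$ steps gives a box, with side $G_k$ for each criterion not estimated. List all non-empty boxes obtained in this way. We call the resulting box-weighted procedure \emph{pattern-weighted BH of order $L$}. For fixed $K$ and $L$, its list has $(\log N)^{O(1)}$ members.

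To state its optimality we use coordinate degree (Hopkins, 2018; Kunisky, 2024). A statistic has \emph{degree at most $D$} if it is a sum of square-integrable functions, each depending on at most $D$ of the $X_i$. This includes all polynomials of degree $D$ in arbitrary bounded transformations of the individual $p$-values.

\begin{theorem}\label{th:upper}
(a) Pattern-weighted BH of order $L$ is valid and takes $N^{O(L)}$ operations. If $r>\rc$, its power tends to one for every sufficiently large fixed $L$.

(b) If $r>\rc$, there are statistics $f_i$ of degree bounded in $n$ such that $\E(f_i-\theta_i)^2=o(\pi_1)$.
\end{theorem}

\pf Validity follows from Lemma~\ref{lem:box}. A placement is determined by the images of the edges, so a pattern has at most $N^L$ placements. This gives the running time.

Let $r>\rc$, and let $L$ be at least the number of edges in each certificate used to build $J(r)$. Consider the sequence of steps that uses these certificates, the thresholds of Lemma~\ref{lem:mom}, and cut-offs in $(M/4,M/2]$. Apply Lemma~\ref{lem:mom} with $p$ large, followed by Markov's inequality and a union bound. With probability tending to one, $|\Gamma(\phi_0)/M-\xi_{\phi_0(R)}|<1/4$ for all these certificates and all $\phi_0$.

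Since the numbers of active groups tend to infinity, every active group of the relevant criterion equals $\phi_0(v_0)$ for some fully active placement. By induction, each step recovers its active set exactly. The final box contains all signals and has $O(n^{\sigma+r_{J(r)}})$ cells, so Lemma~\ref{lem:box} proves (a). Part (b) is proved in the Appendix. \epf

\subsection{Optimality of the Pattern-Weighted BH Procedure}

Say that a procedure with rejection indicators $\varphi_i$ has \emph{degree at most $D$} if $\sum_i\E(\varphi_i-f_i)^2=o(n^\sigma)$ for some statistics $f_i$ of degree at most $D$. For $r>\rc$, take the $f_i$ of Theorem~\ref{th:upper}(b) and $\varphi_i=\one\{f_i>1/2\}$. Since $|\varphi_i-\theta_i|\le2|f_i-\theta_i|$, this procedure has bounded degree and makes $o(n^\sigma)$ errors in expectation. The following is the converse.

\begin{theorem}\label{th:lower}
Let $r<\rc^-$. There is $\delta>0$ such that, for all large $n$, every cell $o$ and every statistic $f$ of degree at most $n^\delta$,
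\begin{equation}\label{corr}
|\E f\theta_o|\le n^{-\delta}\sqrt{\pi_1\,\E f^2}.
\end{equation}
Consequently, every procedure of degree at most $n^\delta$ with $\E R_N=O(n^\sigma)$ has $\Pow\to0$.
\end{theorem}

The condition on $\E R_N$ holds whenever the marginal FDR, $\E(R_N-T_N)/\E R_N$, is at most $\alpha$.

\medskip
\pf Following the duality approach of Sohn and Wein (2025), we replace $\theta_o$ by a random variable of small norm that has the same inner product with every statistic of low degree.

\medskip\noindent\emph{Step 1: the known criteria.} We find a set $J$ and a number $\eta>0$ such that
\begin{equation}\label{slack}
r<r_J,\qquad\text{and}\qquad\psi(H)\le-\eta|\cE|\ \text{ for every $J$-pattern }H.
\end{equation}
If $r<c$, let $J$ contain all criteria; then there are no $J$-patterns. Otherwise choose $c'<c$ at which the boundary (\ref{rcomp}) still exceeds $r$, and let $J$ be the set $J(r)$ computed with $c'$. Then $r\le c'+\sum_{k\notin J}a_k<r_J$. By Lemma~\ref{lem:dich}, every $J$-pattern has $\psi\le0$ at $c'$. Raising $c'$ to $c$ lowers $\psi$ by at least $(c-c')|\cE|$, which gives (\ref{slack}).

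\medskip\noindent\emph{Step 2: slicing the signal distribution.} Let $Q=N(0,1)$, $\nu=N(\mu,1)$ and $\Delta=\rho(\nu-Q)$. Given $\xi$, the $X_j$ are independent with laws $Q^\xi_j=Q+\xi_j\Delta$.

Let $m=\lceil\mu\rceil$, and cut the real line at $\mu+1,\dots,\mu+m$ into intervals $S_0,\dots,S_m$. Put $x_l=l/\sqrt{2\log n}$ and
\[
\Delta_l=\rho\{\nu|_{S_l}-\nu(S_l)Q\},\qquad l=0,\dots,m.
\]
These signed measures have total mass zero and sum to $\Delta$. We claim that
\begin{equation}\label{edge}
\int\Big(\frac{d\Delta_l}{d(Q+\Delta)}\Big)^2d(Q+\Delta)\le2n^{-b(x_l)},\qquad
\int\Big(\frac{d\Delta_l}{dQ}\Big)^2dQ\le\exp(\mu)\,n^{-b(x_l)+g(x_l)}.
\end{equation}
Note that $\nu(S_l)\le\exp(-l^2/2)=n^{-x_l^2}$. When $\rho\le1/2$, the first density is a difference of two functions with values in $[0,1]$, each with integral $\rho\nu(S_l)$. This proves the first bound.

The second integral is at most $\rho^2\int_{S_l}\ell\,d\nu$. For $l<m$, use $\ell\le\exp\{\mu^2/2+\mu(l+1)\}$ on $S_l$. For $l=m$, use
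\[
\int_{S_m}\ell\,d\nu=\exp(\mu^2)\bar\Phi(m-\mu)\le\exp(\mu^2/2+\mu m-m^2/2).
\]
Since $\exp(\mu^2/2+\mu l)=n^{r+2x_l\sqrt r}$, the second bound follows.

Fix $q\in(r,r_J)$, and let $\nu_0$ be the restriction of $\nu$ to $\{\ell\le n^q\}$. We have $\nu(\ell>n^q)\le n^{-\delta_0}$ for some $\delta_0>0$. Hence
\begin{equation}\label{tail}
|\E f\theta_o\one\{\ell(X_o)>n^q\}|\le\sqrt{\pi_1n^{-\delta_0}\,\E f^2}.
\end{equation}

\medskip\noindent\emph{Step 3: relabeling.} A \emph{marked set} $A$ is a set of cells other than $o$, each cell $j$ carrying an index $l_j\in\{0,\dots,m\}$. Let $V(A)$ be the set of groups that occur in $o$ or in a cell of $A$, and let $W(A)=V(A)\setminus o$.

For a set $I\subseteq V(A)$ of hidden groups, let $\Omega(A,I)$ be the event that the groups in $I$ are inactive and the other groups of $V(A)$ are active. Define
\[
\Lambda_{A,I}(f)=n^{-a(W(A))}\,\E\bigg[\int f\,d\Big(\nu_0\otimes\bigotimes_{j\in A}\Delta_{l_j}\otimes\bigotimes_{j\notin A\cup\{o\}}Q^\xi_j\Big)\ \bigg|\ \Omega(A,I)\bigg],
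\]
where $\nu_0$ acts on coordinate $o$. Each measure here is dominated by a multiple of the law of $X$, so the integrals exist. We have
\begin{equation}\label{start}
\E f\theta_o\one\{\ell(X_o)\le n^q\}=\pi_1\Lambda_{\emptyset,\emptyset}(f).
\end{equation}
If $f$ has degree at most $D$ and $|A|>D$, then $\Lambda_{A,I}(f)=0$. Indeed, each summand of $f$ omits some coordinate $j\in A$, and $\Delta_{l_j}$ has mass zero.

The key point is that $I$ can be replaced by any other set $I'\subseteq V(A)$ of hidden groups, at the cost of terms with more cells:
\begin{equation}\label{relabel}
\Lambda_{A,I}=\Lambda_{A,I'}+\sum_{A'\supsetneq A}z(A')\,\Lambda_{A',I'},\qquad z(A')\in\{-1,0,1\}.
\end{equation}
The sum is over marked sets extending $A$. Moreover, $z(A')=0$ unless every cell of $A'\setminus A$ contains a hidden group of $V(A)$.

To prove (\ref{relabel}), let $\xi$ and $\xi'$ agree outside $V(A)$, and label $V(A)$ according to $I$ and $I'$, respectively. Then
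\[
Q_j^\xi=Q_j^{\xi'}+z_j\,\xi_{j\setminus V(A)}\sum_{l=0}^m\Delta_l,\qquad z_j=\one\{j\cap I=\emptyset\}-\one\{j\cap I'=\emptyset\}.
\]
Multiply out over $j\notin A\cup\{o\}$. The term belonging to $A'$ has the coefficient $z(A')\,\xi_{V(A')\setminus V(A)}$, where $z(A')=\prod_{j\in A'\setminus A}z_j$. In the expectation, the factor $\xi_{V(A')\setminus V(A)}$ conditions the new groups to be active and contributes $n^{-a(V(A')\setminus V(A))}$. The term is therefore $z(A')\Lambda_{A',I'}$, as claimed.

We now choose the labels separately for each marked set. Call a non-empty $A$ \emph{linked} if it is a $J$-pattern when its cells are taken as edges, the $x_{l_j}$ as marks, and the groups it shares with $o$ as roots. For linked $A$, let $I(A)\subseteq W(A)$ attain the minimum in $\psi(A)$. Let $I(\emptyset)$ be the set of hidden groups of $o$.

Starting from $\Lambda_{\emptyset,\emptyset}$, use (\ref{relabel}) to give each term its chosen labels, and repeat on the larger sets that appear. All these sets are linked, and those with more than $D$ cells contribute nothing. For $f$ of degree at most $D$ we obtain
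\begin{equation}\label{expand}
\Lambda_{\emptyset,\emptyset}(f)=\Lambda_{\emptyset,I(\emptyset)}(f)+\sum_{A\text{ linked},\ |A|\le D}C_A\,\Lambda_{A,I(A)}(f),\qquad|C_A|\le|A|^{|A|}.
\end{equation}
The bound on $C_A$ holds because each chain $\emptyset\subsetneq A_1\subsetneq\dots\subsetneq A$ contributes $0$ or $\pm1$, and there are at most $|A|^{|A|}$ such chains.

\medskip\noindent\emph{Step 4: the norm.} Write $\Omega=\Omega(A,I(A))$. Then $\Lambda_{A,I(A)}(f)=\E fu_A$, where
\[
u_A=n^{-a(W(A))}\,\frac{\one_\Omega}{\Pr(\Omega)}\,\frac{d\nu_0}{dQ^\xi_o}(X_o)\prod_{j\in A}\frac{d\Delta_{l_j}}{dQ_j^\xi}(X_j).
\]
Given $\xi$, the factors are independent, and those indexed by $j\in A$ have mean zero. So $u_A$ and $u_{A'}$ are orthogonal whenever their underlying sets of cells differ.

For $A=\emptyset$ we have $\Pr(\Omega)\ge2^{-K}\pi_1n^{r_J}$ and $d\nu_0/dQ_o^\xi\le2n^q$. Thus
\begin{equation}\label{empty}
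\pi_1\E u_\emptyset^2\le2^{K+1}n^{q-r_J}.
\end{equation}

Let $A$ be linked with $h$ cells, and write $W=W(A)$ and $I=I(A)$. On $\Omega$ the groups of $o$ are active, so the factor for $o$ has second moment at most $1/\rho$. Also $\Pr(\Omega)\ge2^{-Kh}(\pi_1/\rho)\,n^{-a(W\setminus I)}$. Apply the second bound in (\ref{edge}) to the cells meeting $I$, and the first to the other cells. This gives
\[
\pi_1\E u_A^2\le\{2^{K+1}\exp(\mu)\}^h\,n^{\psi(A)}\,n^{-s(W)-a(W)},
\]
and $\psi(A)\le-\eta h$ by (\ref{slack}).

It remains to sum over $A$. List the $h$ cells. For each cell and criterion, record whether the group is that of $o$ or, if not, the first cell in which it occurs. There are at most $(h+1)^{Kh}$ records. Each record allows at most $2^{Kh}n^{s(W)+a(W)}$ choices of groups. Each set of cells has $(m+1)^h$ markings. Using the triangle inequality over markings and orthogonality over sets of cells,
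\begin{equation}\label{rest}
\pi_1\E\Big(\sum_{A\text{ linked},\ |A|\le D}C_Au_A\Big)^2\le\sum_{h=1}^D\Big\{2^{2K+1}\exp(\mu)(m+1)^2h^2(h+1)^Kn^{-\eta}\Big\}^h .
\end{equation}
Since $\exp(\mu)=n^{o(1)}$, this is at most $n^{-\eta/3}$ when $D\le n^{\eta/(2K+4)}$ and $n$ is large. Combining (\ref{tail}), (\ref{start}) and (\ref{expand})--(\ref{rest}) with the Cauchy--Schwarz inequality proves (\ref{corr}).

\medskip\noindent\emph{Step 5: procedures.} Under the stated conditions, $\sum_i\E f_i^2\le2\E R_N+o(n^\sigma)=O(n^\sigma)$. Since $N\pi_1\sim n^\sigma$, (\ref{corr}) and the Cauchy--Schwarz inequality give
\[
\E T_N=\sum_i\E f_i\theta_i+\sum_i\E(\varphi_i-f_i)\theta_i=o(n^\sigma).
\]
Hence $\Pow\to0$. \epf

\begin{remark}\rm
Theorem~\ref{th:lower} is unconditional, but it concerns low-degree procedures and does not cover all polynomial-time algorithms. Bounds of this kind are commonly taken as evidence of computational hardness in planted problems. Sohn and Wein (2025) discuss the scope of that interpretation and its known exceptions.
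\end{remark}

\section{Comparison of Procedures in Balanced Arrays}

In this section every criterion has $n$ groups, with $a_k=a\in(0,1)$ and $s_k=s=1-a$. Put $d=K-1$. We assume $c<ds$, so that each active group contains many signals and $\rs=c$.

\subsection{Multi-Way Classified Hypotheses}

\begin{theorem}\label{th:bal}
For balanced arrays, $\rc^-=\rc=\max\{c,\kappa\}$, where
\[
\kappa=\begin{cases}
\dfrac{ac}{1-a}, & c\le da(1-a),\\[2ex]
\Big(\sqrt d-\sqrt{d(1-a)-c}\,\Big)^2, & da(1-a)<c<d(1-a).
\end{cases}
\]
\end{theorem}

\pf Let $\bar x=\sqrt{ds-c}$. The strictly convex function $\sqrt{b(x)/s}-x$ is smallest at $x=\sqrt{sc/a}$, which lies in $[0,\bar x]$ exactly when $c\le das$. Substitution gives
\begin{equation}\label{kappa}
\sqrt\kappa=\min_{0\le x\le\bar x}\Big\{\sqrt{b(x)/s}-x\Big\}.
\end{equation}
Since $b(x)+g(x)=(\sqrt r+x)^2$, we have $r>\kappa$ if and only if $g(x)>(a/s)b(x)$ for some $x\in[0,\bar x]$.

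Suppose $r>\max\{c,\kappa\}$. By continuity we may take such an $x$ below $\bar x$. Choose $y$ with
\[
b(x)/s<y<\min\{d,\ g(x)/a\}.
\]
We construct a pattern with $h$ edges, all marked $x$. Its vertices are non-negative integers, and vertex $j$ belongs to the criterion congruent to $j$ modulo $K$. For $l=0,\dots,h-1$, let $j_l=\lfloor ly\rfloor$, and let $z_l$ be the number of later indices $l'$ with $j_{l'}=j_l$. The $l$th edge is
\[
e_l=\{j_l\}\cup\{j_l+Kz_l+1,\dots,j_l+Kz_l+d\}.
\]
These edges are distinct. Since $y<d$, the edge $e_l$ contains $j_{l+1}$, so the edges are connected. With vertex $0$ as the only root, they form a $\emptyset$-pattern. As $z_l\le1/y$, it has at most $yh+O(1)$ vertices, where the constant does not depend on $h$.

Identify vertex $j$ with the interval $[j,j+1)$. The vertices of $e_l$ cover $[ly,(l+1)y)$. Indeed, if $z_l>0$ this interval lies in $[j_l,j_l+1)$, and otherwise it lies in $[j_l,j_l+K)$. Hence any set $F$ of edges contains at least $y|F|$ vertices.

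Taking $F=\cE$ gives $|W|\ge yh-1$. Taking $F=\cE\setminus\cE_I$ gives $|I|\le y|\cE_I|+O(1)$. Therefore, for every $I$,
\[
\val(W,\cE,I)\ge\{sy-b(x)\}h+\{g(x)-ay\}|\cE_I|-O(1),
\]
which is positive for large $h$. By Lemma~\ref{lem:dich} a $\emptyset$-certificate exists. Permuting the criteria shows that $J(r)$ contains them all, so $\rc\le r$.

Now suppose $c<r\le\kappa$, so that $g\le(a/s)b$ on $[0,\bar x]$. Assume that a $\emptyset$-certificate exists. Let $x$ be its average mark and $y=|W|/|\cE|$. Its edges can be ordered so that each contains a root or a vertex of an earlier edge, so $y\le d$. The pieces $(W,\cE,\emptyset)$ and $(W,\cE,W)$, together with Jensen's inequality, give
\begin{equation}\label{two}
sy>b(x),\qquad(s-a)y+g(x)-b(x)>0 .
\end{equation}
In particular $x<\bar x$. If $a\ge s$, the second expression is at most $(s-a)\{y-b(x)/s\}\le0$, a contradiction.

If $a<s$, then $g(\sqrt r)-b(\sqrt r)=2(r-c)>0$ forces $\bar x<\sqrt r$. The function $g-b$ increases on $[0,\sqrt r]$, so $g(x)-b(x)\le g(\bar x)-b(\bar x)\le(a-s)d$. This again contradicts (\ref{two}).

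Thus $J(r)=\emptyset$ for $c<r\le\kappa$. Since $\kappa\le(\sqrt d-\bar x)^2\le d-\bar x^2=c+da<r_\emptyset$, no such $r$ satisfies the inequality in (\ref{rcomp}). This proves the formula for $\rc$. The formula is continuous in $c$, so $\rc^-=\rc$. \epf

The first branch of $\kappa$ is the log-density condition of Bhaskara et al.\ (2010), applied to the data thresholded at the best level. Theorem~\ref{th:lower} shows that low-degree methods cannot improve on it by using the exact $p$-values.

\subsection{Two-Way Classified Hypotheses: Combining Row and Column Weights}

Let $K=2$. Call a procedure \emph{marginal} if it rejects $\{i:T_i\ge\hat\tau\}$, where $T_i$ is any real function of the data in the row and the column of $i$, and $\hat\tau$ may depend on all the data. This covers every weighted BH procedure whose weights combine row and column information in any way, up to a common factor. In particular, it covers the data-adaptive two-way procedure of Nandi and Sarkar (2018) on a square array. Let
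\[
\rd(\beta)=\begin{cases}\max\{0,\ \beta-1/2\},&0<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
\]

\begin{result}[Ingster, 1997; Donoho and Jin, 2004]\label{idj}
If $0<r<\rd(\beta)$, the total variation distance between $n$ independent draws from $(1-n^{-\beta})N(0,1)+n^{-\beta}N(\mu,1)$ and $n$ independent draws from $N(0,1)$ tends to zero.
\end{result}

\begin{theorem}\label{th:marg}
Let $\beta=a+c$ and $\rmarg=\max\{c,\rd(\beta)\}$.

(a) If $r>\rmarg$, a marginal procedure that multiplies a row indicator by a column indicator has $\FDR\to0$ and $\Pow\to1$. Pattern-weighted BH of order one also has $\Pow\to1$.

(b) If $r<\rmarg$, every marginal procedure has $\Pow\le\FDR+o(1)$.

(c) We have $\rmarg>\rc$ if $a>1/2$ and $c<a(1-a)$, and $\rmarg=\rc$ otherwise.
\end{theorem}

\pf (a) A single edge with one root and mark $x$ is a $\emptyset$-certificate exactly when
\[
1-\beta-x^2>\max\big\{0,\ \tfrac12\big(1-(\sqrt r+x)^2\big)\big\}.
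\]
If $r>(1-\sqrt{1-\beta})^2$, this holds with $x=\max\{0,1-\sqrt r\}$. Otherwise $\rd(\beta)<r<1/4$, and it holds with $x=\sqrt r$.

By the proof of Theorem~\ref{th:upper}(a), counting exceedances in each row and column recovers the active rows and columns exactly, and order one suffices. For the marginal procedure, compute these counts on all cells. Reject $i$ when its row and column are both declared active and $P_i\le n^{-q}$, where $c<q<r$. This makes $o_P(n^\sigma)$ errors of either kind.

(b) The case $r<c$ is Theorem~\ref{th:stat}(b). Let $r<\rd(\beta)$, and fix $q\in(r,\beta)$ and $\eta\in(0,1)$. Choose a non-random $\tau$ with
\[
N^{-1}\sum_i\Pr(T_i>\tau\mid\theta_i=1)\ \le\ \eta\ \le\ N^{-1}\sum_i\Pr(T_i\ge\tau\mid\theta_i=1).
\]
The event $\hat\tau>\tau$ contributes at most $\eta+o(1)$ to the power. It suffices to show that $\#\{i:T_i\ge\tau\}/n^\sigma\to\infty$ in probability, because then $\Pr(\hat\tau\le\tau)\le\FDR+o(1)$.

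Given $\theta_i=1$, the other entries in the row and column of $i$ are independent draws from the mixture in Result~\ref{idj}, and they are independent of $X_i$. Let $T_i(Z)$ be the statistic computed from the noise array. Result~\ref{idj} and a change of measure on $\{\ell(X_i)\le n^q\}$ give, uniformly in $i$,
\[
\Pr(T_i\ge\tau\mid\theta_i=1)\le n^q\Pr(T_i(Z)\ge\tau)+o(1).
\]
So $S=\sum_i\one\{T_i(Z)\ge\tau\}$ has $\E S\ge\eta n^{2-q}/2$ for large $n$.

Each noise variable enters at most $2n$ summands of $S$. Hence each non-constant term of the Hoeffding decomposition of $S$ receives contributions from at most $2n$ summands. By the Cauchy--Schwarz inequality, $\mathrm{Var}\,S\le2n\,\E S$, which is $o((\E S)^2)$ since $q<1$.

The labels are independent of $Z$. Thus all but a vanishing fraction of the cells counted by $S$ have an inactive row and an inactive column, and for these cells $T_i=T_i(Z)$. Since $2-q>2-2a-c=\sigma$, the claim follows.

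(c) The certificate in (a) shows that $c\le\rc\le\rmarg$. Note that $c\ge a(1-a)$ is equivalent to $\beta\ge1-(1-a)^2$. Outside the stated region there are therefore two cases. If $\beta\ge3/4$, then $c\ge a(1-a)$ and $\kappa=\rd(\beta)$. If $\beta<3/4$, then $a\le1/2$ and $\rmarg=c$. In both cases $\rmarg=\rc$.

Inside the region, $\rc=\kappa=ac/(1-a)$. If $\beta\ge3/4$, then $\rd(\beta)=(1-\bar x)^2>\kappa$, because the minimum in (\ref{kappa}) is not attained at $\bar x$. If $\beta<3/4$, then $c<(1-a)/2$, and
\[
\rd(\beta)-\kappa=(2a-1)\Big(\frac12-\frac c{1-a}\Big)>0.
\]
This completes the proof. \epf

\begin{remark}\rm
The first two lines of the table in Section 1 are obtained as follows. The oracle of Nandi and Sarkar (2018) knows the null proportions $\pi_u$ and $\pi_v$ of row $u$ and column $v$, and the overall null proportion $\pi_0$. By binomial concentration, its weights satisfy, uniformly,
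\[
w_{uv}^{-1}=\frac1{2(1-\pi_0)}\Big(\frac{1-\pi_u}{\pi_u}+\frac{1-\pi_v}{\pi_v}\Big)=(1+o_P(1))\,n^a\,\frac{\xi_u+\xi_v}2 .
\]
Given $\theta$, the number of nulls with $w_iP_i\le j\alpha/N$ is a sum of independent indicators with mean at most $j\alpha$. A Chernoff bound, summed over $j\ge2N_1/(1-\alpha)$, gives $R_N=O_P(n^\sigma)$. Signals are therefore rejected only below a threshold of order $n^{-a-c}$, and the power tends to zero for $r<a+c$. For $r>a+c$ it tends to one, as in Lemma~\ref{lem:box}. The same argument with $w_i=1$ gives the boundary $2a+c$ for BH. Since $\rmarg<a+c$, multiplying estimated weights improves on averaging the oracle weights.
\end{remark}

\section{Concluding Remarks}

For rare normal signals in a balanced two-way array, the question of how to combine row and column weights has a complete answer at the level of the boundary for $r$. A product is optimal among all combinations. It also reaches the low-degree boundary, except when $a>1/2$ and $c<a(1-a)$. In that region, weights built from patterns that span several rows and columns do strictly better. For arrays of any order and shape, the low-degree boundary is attained by patterns of bounded size, apart from countably many values of $c$. Neither finite-sample FDR control nor ignorance of the parameters moves the statistical or the computational boundary.

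The power results are asymptotic, and we have not studied finite-sample power. The order $L$ that the procedure needs may grow as $r$ approaches $\rc$, so only its low orders are practical as they stand. For unbalanced arrays, (\ref{rcomp}) is a variational formula. We do not have a closed form for it, nor a description of the values of $c$ at which it jumps. It also remains open to extend Theorem~\ref{th:lower} to all polynomial-time procedures under a standard hardness assumption, and to allow noise that is correlated within rows and columns.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mom}}

Write $b_e=b(x_e)$ and $g_e=g(x_e)$. Since $r>c$, we have $g_e>0$. Given $\xi$, the variables attached to different cells are independent, $|Y_e(i)|\le1$, and
\begin{equation}\label{moments}
\E[Y_e(i)\mid\xi]=\xi_im_e,\qquad\E[\,|Y_e(i)|\mid\xi]\le\xi_in^{-b_e}+2n^{-b_e-g_e}.
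\end{equation}
Here $m_e=\frac12\rho\{\bar\Phi(t_e-\mu)-\bar\Phi(t_e)\}=n^{-b_e+o(1)}$. If all cells are used for training, only the factor $\frac12$ changes.

From now on, expectations are conditional on the labels of $\phi_0(R)$. Let $M$ be the number of placements $\phi$ extending $\phi_0$, multiplied by $n^{-a(W)}\prod_em_e$. Then $M$ has the stated size, and $\E\Gamma(\phi_0)=M\xi_{\phi_0(R)}$. We must bound
\[
M^{-2p}\sum_{\phi_1,\dots,\phi_{2p}}\E\prod_{j=1}^{2p}\big(Y_{\phi_j}-\E Y_{\phi_j}\big).
\]

Every edge $e$ of a certificate has a free vertex, since otherwise $(\emptyset,\{e\},\emptyset)$ would be a piece of negative value. So if $\phi_j(W)$ is disjoint from all the other sets $\phi_{j'}(W)$, then $Y_{\phi_j}$ is independent of the other factors and the term vanishes. We keep only the remaining tuples, and group them by the coincidences among their images. There are boundedly many types of coincidence.

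Fix one type and multiply out the product. After reordering, each resulting term is, up to sign,
\[
\E[Y_{\phi_1}\cdots Y_{\phi_h}]\prod_{j>h}\E Y_{\phi_j}.
\]
Split the first expectation according to the set $I$ of inactive groups in $\bigcup_{j\le h}\phi_j(W)$. Below, uses of a \emph{group} are counted over all $2p$ placements, and uses of a \emph{cell} over the first $h$ only.

The contribution of $I$ vanishes unless its groups are hidden, because known free vertices carry their label as a factor. By (\ref{moments}), it also vanishes unless every used cell that meets $I$ is used at least twice. In particular, every group of $I$ is used by at least two of the first $h$ placements.

Sum over the tuples of the given type and divide by $M^{2p}$. The absolute value of the result is at most $n^{\omega+o(1)}$, where $\omega$ is the sum of the following contributions.
\begin{itemize}
\item A non-root group $v$ of criterion $k$ that is used $m$ times contributes $-(m-1)s_k+a_k\one\{v\in I\}$. It can be chosen in $O(n^{s_k+a_k})$ ways, it carries at least one factor $n^{-a_k}$ unless it lies in $I$, and the normalization supplies $n^{-ms_k}$.
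\item A cell used once, or an edge of a placement with $j>h$, contributes zero. Its mean cancels against the normalization.
\item A cell used $m\ge2$ times, as the image of the edges $e_1,\dots,e_m$ in this order, contributes
\[
\tfrac12(b_{e_1}+b_{e_2})+\sum_{l\ge3}b_{e_l}-\tfrac12(g_{e_1}+g_{e_2})\,\one\{\text{the cell meets }I\}.
\]
To see this, bound the conditional mean of its product by the geometric mean of $\E[|Y_{e_1}|\mid\xi]$ and $\E[|Y_{e_2}|\mid\xi]$. Then apply (\ref{moments}), and add $\sum_lb_{e_l}$ for the normalization.
\end{itemize}

For each $j$ we now define two pieces of $H$. Let $U_j$ and $F_j$ be the free vertices and the edges whose images under $\phi_j$ are used at least twice. Let $U_j'$ and $F_j'$ be those whose images $\phi_j$ uses for the third or a later time. For $j>h$, take $F_j=F_j'=\emptyset$. Let $I_j$ be the set of vertices whose images lie in $I$ and are used by $\phi_j$ for the first or second time. This set is empty for $j>h$.

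By the observations above, $(U_j,F_j,I_j)$ and $(U_j',F_j',\emptyset)$ are pieces, and $U_j\ne\emptyset$. We claim that
\begin{equation}\label{omega}
\omega\le-\frac12\sum_{j=1}^{2p}\big\{\val(U_j,F_j,I_j)+\val(U'_j,F'_j,\emptyset)\big\}.
\end{equation}
A group used $m\ge2$ times is counted $m+(m-2)$ times in the sets $U_j$ and $U_j'$. If it lies in $I$, it is counted exactly twice in the sets $I_j$. For a repeated cell, the first two uses are counted once each in the sets $F_j$ and $F_j'$, and later uses are counted twice. So the terms in $s$, $a$ and $b$ on the two sides of (\ref{omega}) agree.

An edge meeting $I_j$ is mapped by $\phi_j$ to a cell meeting $I$, and this is the first or second use of that cell. Hence every term $-g_e/2$ on the right of (\ref{omega}) also occurs on the left. Since $g_e>0$, the claim follows.

In (\ref{omega}), each first value is at least $\gamma$ and each second value is non-negative. Thus $\omega\le-p\gamma$, which proves the lemma. \epf

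\subsection{Proof of Theorem~\ref{th:upper}(b)}

Call a random variable $y$, bounded by a power of $n$, \emph{approximable} if for all $C$ and $p$ there is a statistic $f$ of degree bounded in $n$ with $\|f-y\|_p\le n^{-C}$ for large $n$. By symmetry, all bounds below are uniform over groups and placements. By H\"older's inequality, approximability is preserved under products of boundedly many variables and sums of polynomially many.

Suppose that $y\in\{0,1\}$, that $z$ is approximable, and that for some $\epsilon>0$ we have $\|z-y\|_p=O(n^{-\epsilon})$ for every $p$. Then $y$ is approximable. Indeed, $z'=3z^2-2z^3$ is approximable, and
\[
|z'-y|\le3|z-y|^2+2|z-y|^3 .
\]
Replacing $z$ by $z'$ thus doubles $\epsilon$, and we may repeat this any fixed number of times.

Suppose the labels of the criteria in $J'$ are approximable, and take a $J'$-certificate with a hidden root $v_0$. Its count $\Gamma(\phi_0)$, computed on all cells, is approximable. By Lemma~\ref{lem:mom} and the preceding paragraph, so is $\xi_{\phi_0(R)}$.

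Sum $\xi_{\phi_0(R)}$ over the placements with $\phi_0(v_0)=v$, and divide by $n^{s(R\setminus\{v_0\})}$. The result is $\xi_v$ times a normalized product of falling factorials of binomial counts. It differs from $\xi_v$ by $O(n^{-\min_ks_k/2})$ in every $L^p$. Hence $\xi_v$ is approximable. By induction, the labels of all criteria in $J(r)$ are approximable.

Finally, fix $q\in(r_{J(r)},r)$. Let $y_i$ be $\one\{P_i\le n^{-q}\}$ times the product of the labels of those groups of $i$ whose criteria lie in $J(r)$. Then $y_i$ is approximable, and
\[
\E(y_i-\theta_i)^2\le\pi_1\Pr(P_i>n^{-q}\mid\theta_i=1)+\pi_1n^{r_{J(r)}-q}=o(\pi_1).
\]
A sufficiently accurate approximation $f_i$ of $y_i$ proves the claim. \epf

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}\small
\item Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Annals of Statistics} 52.
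\item Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electronic Journal of Statistics} 11.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society B} 57.
\item Bhaskara, A., Charikar, M., Chlamtac, E., Feige, U. and Vijayaraghavan, A. (2010). Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. \emph{Proceedings of STOC}.
\item Butucea, C., Ingster, Y. I. and Suslina, I. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. \emph{ESAIM: Probability and Statistics} 19.
\item Cai, T. T., Liang, T. and Rakhlin, A. (2017). Computational and statistical boundaries for submatrix localization in a large noisy matrix. \emph{Annals of Statistics} 45.
\item Dhawan, A., Mao, C. and Wein, A. S. (2025). Detection of dense subhypergraphs by low-degree polynomials. \emph{Random Structures and Algorithms} 66.
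\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Annals of Statistics} 32.
\item Durand, G. (2019). Adaptive $p$-value weighting with power optimality. \emph{Electronic Journal of Statistics} 13.
\item Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\item Genovese, C. R., Roeder, K. and Wasserman, L. (2006). False discovery control with $p$-value weighting. \emph{Biometrika} 93.
\item Hajek, B., Wu, Y. and Xu, J. (2017). Information limits for recovering a hidden community. \emph{IEEE Transactions on Information Theory} 63.
\item Hopkins, S. (2018). \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell University.
\item Hu, J. X., Zhao, H. and Zhou, H. H. (2010). False discovery rate control with groups. \emph{Journal of the American Statistical Association} 105.
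\item Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. \emph{Journal of the Royal Statistical Society B} 83.
\item Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6.
\item Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.
\item Li, A. and Barber, R. F. (2019). Multiple testing with the structure-adaptive Benjamini--Hochberg algorithm. \emph{Journal of the Royal Statistical Society B} 81.
\item Nandi, S. and Sarkar, S. K. (2018). Adapting BH to one- and two-way classified structures of hypotheses. arXiv:1812.06551.
\item Nandi, S. and Sarkar, S. K. (2021). Controlling the false discovery rate in complex multi-way classified hypotheses. arXiv:2105.10839.
\item Roquain, E. and van de Wiel, M. A. (2009). Optimal weighting for false discovery rate control. \emph{Electronic Journal of Statistics} 3.
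\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics} 50.
\item Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.
\item Spencer, J. (1990). Counting extensions. \emph{Journal of Combinatorial Theory A} 55.
\end{list}

\end{document}
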